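# The Critical Radius of Certified Robust Training with Interval Bound Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a wide two-layer ReLU network with Interval Bound Propagation (IBP) is known to converge when the perturbation radius is sufficiently small, but it has not been determined at which radius convergence stops. We find this radius, including its leading constant, for two noisy clusters in dimension $d$ and a network of width $m$. Each class $y$ has a critical radius $\kappa_y\sqrt{\pi\log m/d}$, with $\kappa_y$ explicit. Below it, gradient flow certifies every example of the class with high probability. Above it, no example of the class is ever certified. We also construct a dataset on which the known radius condition is tight up to a constant factor, for every width and every training algorithm.

## 1 Introduction

Certified robust training minimizes a provable upper bound on the loss under adversarial perturbations. IBP (Mirman et al., 2018; Gowal et al., 2018) computes this bound with interval arithmetic, and it underlies most of the strongest certified defenses.

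Wang, Shi, Gu and Hsieh (2022) gave the first convergence theorem for IBP training. For a sufficiently wide two-layer network and $n$ examples, it gives zero certified training error with probability $1-\delta$. Among its requirements is

$$\epsilon\le O\Big(\frac{\delta^2\lambda_0^2}{d^{2.5}n^3}\Big),\tag{1}$$

where $\epsilon$ is the radius and $\lambda_0$ is the least eigenvalue of a Gram matrix. In their experiments, a large increase in width did not remove the error at a moderate radius, and at larger radii the error stayed near 50%. They conjectured that a small $\lambda_0$ is partly responsible, and asked how the radius condition could be relaxed.

Their analysis keeps the Gram matrix close to its initial value. However, the critical radius lies outside this regime, because convergence there is decided by a vanishing fraction of the neurons. In this paper, we follow those neurons directly. Our contributions are:

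- For two-cluster data, we prove matching upper and lower bounds on the radius at which IBP training converges. The critical width is $\exp\big((1+o(1))\epsilon^2d/(\pi\kappa^2)\big)$ with an explicit $\kappa$, although two neurons can certify the same data at a constant radius.
- We show that the classes are lost one at a time. For balanced classes, this gives a range of radii where the certified error converges to 50%. A small $\lambda_0$ is neither necessary nor sufficient for this failure.
- We construct eight examples on which (1) cannot be improved by more than a constant factor.

**Notation.** We write $\mathbb 1(\cdot)$ for an indicator, $\sigma(z)=\max(z,0)$, and $z\pm e$ for a number within $e$ of $z$. Logarithms are natural. The positive constants $c,C$ do not depend on $n,d,m$ and may change between lines.

## 2 Related Work

### 2.1 Certified Robust Training

Shi et al. (2021) observed empirically that IBP training drives ReLU neurons to be inactive. Our lower bound makes this effect quantitative. Mao et al. (2024) studied how width and training affect the tightness of IBP bounds. Mirman et al. (2021) proved that one-hidden-layer networks cannot interpolate and IBP-certify long alternating sequences on a line. Our eight-point example is an obstruction of a similar kind, and its purpose is to combine such an obstruction with a large $\lambda_0$.

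### 2.2 Convergence of Standard Neural Network Training

Du et al. (2019) proved convergence through stability of the Gram matrix. Outside that regime, Tachet et al. (2018) used a phase plane to describe a single neuron, and Wang and Ma (2023) tracked living and dead neurons on data with two input directions. Dana et al. (2025) proved convergence on weakly correlated data by keeping one neuron active on each example. We use all three ideas. These works have no perturbation radius.

### 2.3 Convergence of Robust Training

Gao et al. (2019) and Zhang et al. (2020) analyzed adversarial training near initialization. For IBP, the closest work is Wang et al. (2022), and we know of no later result that locates the radius where training fails. Our proofs do not rely on their theorem.

## 3 Preliminaries

### 3.1 Neural Networks

We use the model of Wang et al. (2022). The examples are $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, and the network is
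$$f(x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x).$$
The weights are initialized independently as $w_r\sim N(0,I)$ and $a_r\sim\mathrm{unif}\{\pm1\}$. Only the $w_r$ are trained. We call $a_r$ the *sign* of neuron $r$.

### 3.2 Certified Robust Training

Let $\chi_{ri}=a_ry_i$. Example $i$ is a *friend* of neuron $r$ if $\chi_{ri}=1$, and an *enemy* otherwise. For $\ell_\infty$ radius $\epsilon$, the IBP margin and loss are
$$\underline u_i=\frac1{\sqrt m}\sum_r\chi_{ri}\,\sigma\big(w_r^\top x_i-\chi_{ri}\epsilon\|w_r\|_1\big),\qquad \overline L=\sum_i\log(1+e^{-\underline u_i}).\tag{2}$$
Example $i$ is *certified* if $\underline u_i>0$. We keep the input range of Wang et al.

**Assumption 1.** Every $x_i$ lies in $[\epsilon,1]^d$.

To describe two clusters, fix a positive definite $2\times2$ matrix $G$ indexed by the labels, with $G_{+-}>0$. Fix noise levels $\tau_\pm>0$ with $G_{yy}+\tau_y^2\le1$, and proportions $\nu_\pm>0$ that sum to one.

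**Assumption 2.** Class $y$ contains a fraction $\nu_y\pm\zeta$ of the examples, and for all $i,k$,
$$x_i^\top x_k/d=G_{y_iy_k}+\tau_{y_i}^2\mathbb 1(i=k)\pm\zeta.$$

For instance, let the inputs of class $y$ be drawn with independent coordinates in $[\epsilon,1]$, mean vector $\mu_y$ and average variance $\tau_y^2$. By Hoeffding's inequality, the displayed condition holds with $G_{yy'}=\mu_y^\top\mu_{y'}/d$ and $\zeta=\sqrt{2\log n/d}$, with probability at least $1-2/n^2$. The sample size may be much larger than $d$.

### 3.3 Gradient Flow

The loss is not differentiable, so we allow all choices of subgradients. A *trajectory* is an absolutely continuous curve satisfying, for almost every $t$,
$$\frac{dw_r}{dt}=\frac1{\sqrt m}\sum_i q_iA_{ri}\chi_{ri}\tilde x_{ri},\qquad q_i=\frac1{1+e^{\underline u_i}},\qquad \tilde x_{ri}=x_i-\chi_{ri}\epsilon\varsigma_{ri}.\tag{3}$$
Here $A_{ri}\in[0,1]$ is a subgradient of $\sigma$ at its argument in (2), and $\varsigma_{ri}\in[-1,1]^d$ is a subgradient of $\|\cdot\|_1$ at $w_r$. Both are measurable in $t$. This includes the Clarke gradient flow, which exists for all time since $\overline L$ is Lipschitz. Our results hold for all trajectories simultaneously.

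### 3.4 Gram Matrix

We drop the index $r$ when discussing one neuron. The Gram matrix of Wang et al. is $H^\infty_{ik}=\mathbb E[y_iy_kA_iA_k\tilde x_i^\top\tilde x_k]$ for a neuron at initialization, and $\lambda_0=\lambda_{\min}(H^\infty)$. Since $\lambda_0\le4d$, condition (1) never allows more than $\epsilon=O(n^{-3}d^{-1/2})$.

## 4 Threshold Analysis for IBP Training

For a class $y$, abbreviate
$$\alpha=G_{yy},\quad\beta=G_{y,-y},\quad\gamma=G_{-y,-y},\quad(\tau,\tau')=(\tau_y,\tau_{-y}),\quad(\nu,\nu')=(\nu_y,\nu_{-y}).$$
Define two slopes
$$\theta_0=\frac\beta\gamma,\qquad\theta_1=\begin{cases}\dfrac{\beta\nu'-\alpha\nu}{\gamma\nu'-\beta\nu}&\text{if }\beta\nu'>\alpha\nu,\\[2mm]0&\text{otherwise.}\end{cases}$$
Since $\alpha\gamma>\beta^2$, the denominator is positive in the first case, and $0\le\theta_1<\theta_0$. Set
$$\kappa(\theta)=\frac{\sqrt{\alpha-2\beta\theta+\gamma\theta^2+(\tau\theta/\theta_0)^2}}{1+\theta},\qquad\kappa_y=\max\{\kappa(\theta_0),\kappa(\theta_1)\},\qquad\epsilon_y=\kappa_y\sqrt{\frac{\pi\log m}{d}}.$$

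**Theorem 1 (Critical Radius of IBP Training).** *For every $\delta\in(0,1)$ there is $K=K(G,\tau_\pm,\nu_\pm,\delta)$ with the following property. Suppose Assumptions 1 and 2 hold with $\zeta\le1/K$, and suppose $n\ge K$ and $n^K\le m\le e^{d/K}$. Then, with probability at least $1-\delta$, every trajectory satisfies:*

*(a) If $\epsilon\le(1-\delta)\epsilon_y$, then $\underline u_i(t)\to\infty$ for every example $i$ of class $y$.*

*(b) If $\epsilon\ge(1+\delta)\epsilon_y$, then $\underline u_i(t)\le0$ for every example $i$ of class $y$ and every $t\ge0$.*

*(c) If (a) applies to both classes, the certified training error is zero for all $t\ge n^3m^{3/2}$.*

The theorem says both how far (1) can be relaxed on these data and where the relaxation ends. First, the radius can be enlarged by a factor of order at least $n^3\sqrt{\log m}$. Second, at that point, doubling the radius requires raising the width to the fourth power.

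The failure in (b) is caused by training. Let $\bar x_y$ be the mean input of class $y$, and fix $\theta\in(\beta/\gamma,\alpha/\beta)$. The weight $\bar x_y-\theta\bar x_{-y}$ has $\ell_1$-norm $O(d)$. Its inner product is at least $cd$ with each input of class $y$, and at most $-cd$ with the others. One such neuron per class certifies all examples at a constant radius.

We now give the steps of the proof. The lemmas are proved in Appendix A.

### 4.1 Reduction to Two Variables per Neuron

A neuron is *dead* if $w^\top x_i-\epsilon\|w\|_1<0$ for all its friends. If all neurons of sign $y$ are dead, no example of class $y$ is certified. Our first lemma applies to arbitrary data.

**Lemma 1.** *Under Assumption 1, a dead neuron stays dead. All neurons are dead at initialization with probability at least $1-me^{-d/25}-mne^{-\epsilon^2d/8}$.*

For the exact constant, we must decide which of the initially living neurons survive. In Lemmas 2–8 we consider a sequence of problems satisfying both assumptions, with
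$$\zeta\to0,\quad n\to\infty,\quad\log n=o(\log m),\quad\log m=o(d),\quad\epsilon\sqrt{\frac d{\pi\log m}}\to s<\infty.\tag{4}$$
In particular, $\eta:=\zeta+3\epsilon\to0$. "With high probability" means with probability tending to one. Terms $o(1)$ are uniform over neurons, examples and trajectories.

Let $\Lambda=\sqrt{2\log m}$. **In Lemmas 2–7, time is measured in units of $\Lambda\sqrt m/(n\sqrt d)$**, and a dot denotes the derivative in these units. For a neuron of sign $y$, use the abbreviations for class $y$ and define
$$h_i=\frac{w^\top x_i-\chi_i\epsilon\|w\|_1}{\Lambda\sqrt d},\qquad p_i(t)=\frac1n\int_0^tq_iA_i,\qquad F=\sum_{i\text{ friend}}p_i,\qquad E=\sum_{j\text{ enemy}}p_j.$$
Then $0\le\dot p_i\le1/n$ and $\underline u_i=\Lambda\sqrt{d/m}\sum_r\chi_{ri}\sigma(h_{ri})$.

**Lemma 2.** *For every friend $i$, every enemy $j$ and almost every time,*
$$\dot h_i=\alpha\dot F-\beta\dot E+\tau^2\dot p_i\pm\eta(\dot F+\dot E),\qquad \dot h_j=\beta\dot F-\gamma\dot E-\tau'^2\dot p_j\pm\eta(\dot F+\dot E).$$

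We next describe the initial values. Put $z_i=w(0)^\top x_i/(\Lambda\sqrt d)$. Let $X=(X_+,X_-)$ hold the class averages of the $z_i$, and let $g_i=(z_i-X_{y_i})/\tau_{y_i}$. The rarity of a neuron is measured by
$$\mathcal I(X,g)=X^\top G^{-1}X+g^2.$$

**Lemma 3.** *Fix $\omega\in(0,1)$ and a point $(X^*,g^*)$ with $v=\mathcal I(X^*,g^*)<1$. With high probability:*

*(i) Every neuron has $h_i(0)=X_{y_i}+\tau_{y_i}g_i-\chi_is+o(1)$ and $\mathcal I(X,g_i)\le1+\omega$ for all $i$. It has $|g_i|>\omega$ for at most $\lceil2/\omega^2\rceil$ indices.*

*(ii) For every $i$ and each sign, at least $m^{1-v-o(1)}$ neurons of that sign have $(X,g_i)=(X^*,g^*)+o(1)$ and $|g_k|\le\omega$ for all $k\ne i$.*

The typical friend and the typical enemy of a neuron are therefore described by
$$\phi=X_y-s+\alpha F-\beta E,\qquad\psi=X_{-y}+s+\beta F-\gamma E.$$
Indeed, on any fixed interval $[0,T]$, Lemmas 2 and 3(i) give
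$$h_i=\phi+\tau g_i+o(1)\ \text{ for friends},\qquad h_j=\psi+\tau'g_j+o(1)\ \text{ for enemies}.\tag{5}$$

Neurons interact only through the $q_i$. The next lemma removes this interaction. For each example, many dead neurons respond unusually strongly to its noise, and they keep its margin very negative.

**Lemma 4.** *If $s>0$ and $T$ is fixed, then with high probability $\underline u_i(t)\le-m^{1/4}$ for all $i$ and all $t\le T$.*

Thus $q_i=1-o(1)$ on $[0,T]$. By (5) and Lemma 3(i), almost everywhere on this interval,
$$\begin{aligned}&\dot F\le\nu+o(1)\ \text{ always},&&\dot F=\nu+o(1)\ \text{ if }\phi>2\omega,\\&\dot F=o(1)\ \text{ if }\phi<-2\omega,\qquad&&\dot E=\nu'+o(1)\ \text{ if }\psi>2\omega.\end{aligned}\tag{6}$$

### 4.2 Loss of a Class above the Critical Radius

For a chosen friend $i$, define
$$D_\theta=\phi-\theta\psi+(\theta/\theta_0)\tau g_i.$$
With $\rho=\alpha-\beta^2/\gamma>0$, direct calculation gives
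$$\dot D_{\theta_0}=\rho\dot F,\qquad\dot D_{\theta_1}=(\alpha-\theta_1\beta)\dot F-(\beta-\theta_1\gamma)\dot E,\tag{7}$$
$$D_{\theta_1}=\frac{\theta_1}{\theta_0}D_{\theta_0}+\Big(1-\frac{\theta_1}{\theta_0}\Big)\phi.\tag{8}$$
The expression for $\dot D_{\theta_1}$ increases with $\dot F$, and it equals $\max\{\alpha\nu-\beta\nu',0\}$ at $(\dot F,\dot E)=(\nu,\nu')$. So $D_{\theta_0}$ is nearly conserved while typical friends are inactive. If $\theta_1>0$, then $D_{\theta_1}$ is nearly conserved while both classes are active.

By Cauchy–Schwarz,
$$\max_{\mathcal I(X,g_i)\le v}D_\theta(0)=(1+\theta)\big(\kappa(\theta)\sqrt v-s\big).\tag{9}$$
The maximizer $(X_y,X_{-y},g_i)$ is a positive multiple of $(\alpha-\theta\beta,\ \beta-\theta\gamma,\ \tau\theta/\theta_0)$. If $s>\kappa_y$, both $D_{\theta_0}$ and $D_{\theta_1}$ start negative for every neuron of sign $y$, and this forces the neuron to die.

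**Lemma 5.** *If $s>\kappa_y$, there is a constant $T$ such that, with high probability, all neurons of sign $y$ are dead at time $T$.*

### 4.3 Convergence below the Critical Radius

If $s<\kappa_y$, some neurons start with one of the two quantities positive. They separate a friend from all enemies within bounded time.

**Lemma 6.** *If $s<\kappa_y$, there are constants $T,\Gamma,Z>0$ such that the following holds with high probability. For every example $i$ of class $y$, there are a neuron of sign $y$ and a time $t_0\le T$ such that, for all enemies $j$,*
$$h_i(t_0)\ge\Gamma,\qquad h_i(t_0)-\theta_0h_j(t_0)\ge\Gamma,\qquad h_j(t_0)\le Z.\tag{10}$$

The approximation (5) holds only for bounded time, but (10) has a permanent effect.

**Lemma 7.** *If (10) holds and $\eta$ is smaller than a suitable constant, then $h_i(t)\ge\Gamma/2$ for all $t\ge t_0$.*

One permanently active neuron is enough, by the following bound.

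**Lemma 8.** *In the original time of (3), for small enough $\eta$ and almost every $t$,*
$$-\frac{d\overline L}{dt}\ge\frac{cd}m\sum_r\Big(\sum_iq_iA_{ri}\Big)^2.$$

### 4.4 Proving the Main Theorem

Suppose that no $K$ works. Take counterexamples with $K\to\infty$ and pass to a subsequence satisfying (4), now allowing $s=\infty$. It suffices to show that, with high probability, the conclusion of (b) holds if $s>\kappa_y$, that of (a) holds if $s<\kappa_y$, and that of (c) holds if $s<\min_y\kappa_y$.

**Part (b).** If $s=\infty$, apply Lemma 1. Otherwise take $T$ from Lemma 5. Up to rescaled time $T$, all margins are negative by Lemma 4. From then on, all neurons of sign $y$ are dead by Lemmas 5 and 1.

**Part (a).** Return to the original time, and let $T_0=T\Lambda\sqrt m/(n\sqrt d)$ with $T$ from Lemma 6. For every $i$ of class $y$, Lemmas 6–8 give
$$-d\overline L/dt\ge(cd/m)\,q_i^2\qquad\text{for almost every }t\ge T_0.\tag{11}$$
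Since $\overline L\ge0$, the function $q_i$ is square integrable. It is also Lipschitz in time, because the velocity in (3) is bounded. Hence $q_i\to0$, which means $\underline u_i\to\infty$.

**Part (c).** Now (11) holds for all $i$. While $\overline L\ge\log2$, some example has loss at least $(\log2)/n$, and so $q_i\ge1-2^{-1/n}\ge1/(2n)$. Lemma 3(i) gives $\overline L(0)\le Cn\Lambda\sqrt{dm}$. The loss therefore falls below $\log2$ by time
$$T_0+Cn^3m^{3/2}\Lambda/\sqrt d=o(n^3m^{3/2}).$$
It never increases, and $\overline L<\log2$ implies that every margin is positive. ∎

## 5 Examples

**A plateau at 50% error.** Take equally large classes with $G_{++}=0.25$, $G_{--}=0.16$, $G_{+-}=0.15$ and $\tau_\pm=0.1$. Then $\kappa_-=0.4$ and $\kappa_+=0.5$. As $\epsilon\sqrt{d/(\pi\log m)}$ passes these values, the limiting certified error moves from 0 to 50% and then to 100%. If the negative class is reduced to a quarter of the data, $\kappa_-$ drops to about $0.19$, and the critical width is raised to about the power $4.4$.

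**The least eigenvalue does not locate the transition.** We prove the following bounds in Appendix B.2.

**Proposition 1.** *Under Assumptions 1 and 2, $\lambda_0\ge\frac d2\big(\min_y\tau_y^2-n(\zeta+3\epsilon)\big)$. If $n>2d+2$, then $\lambda_0\le4nd\,(2ne^{-\epsilon^2d/8}+e^{-d/25})$.*

Consider data with independent coordinates and $n^2\log m=o(d)$. Then $\lambda_0$ has the largest possible order, $\Theta(d)$, on both sides of both thresholds. In contrast, if $n>2d+2$ and $\epsilon=\frac12\min_y\epsilon_y$, then $\lambda_0\le m^{-c}$ for large $K$, and training still converges. So a large radius can make $\lambda_0$ small, as Wang et al. suspected, but on these data that does not decide the outcome.

**A limit for every width.** Wang et al. do not use Assumption 2. They assume that the boxes $B_i=\{x:\|x-x_i\|_\infty\le\epsilon\}$ of distinct examples contain no parallel points. In that generality, additional width may not help at all.

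**Theorem 2.** *There is an absolute constant $C$ such that, for every sufficiently large $d$ divisible by 3 and $\epsilon=d^{-1/2}$, some eight examples satisfy Assumption 1, the non-parallel condition, and*
$$\epsilon\le C\lambda_0^2/d^{2.5},$$
*while no two-layer ReLU network certifies all of them by IBP.*

Thus, for $n=8$ and fixed $\delta$, the right side of (1) cannot be multiplied by any factor tending to infinity with $d$. The proof is in Appendix B.3.

## 6 Conclusion

We determined the critical radius of IBP training on two-cluster data, and with it the limiting certified error away from the thresholds. Lemma 1 shows that, for $n\le m\le e^{o(d)}$, the order $\sqrt{\log m/d}$ cannot be exceeded on any dataset satisfying Assumption 1. The exact constant is proved only for two clusters, gradient flow and a fixed output layer, and our $K$ is not explicit. The best dependence on $n$ for arbitrary data remains open.

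## A Proof of Lemmas

### A.1 Proof of Lemma 1

While a neuron is dead, only enemies contribute to (3). Each $\tilde x_j$ has nonnegative coordinates by Assumption 1, so every coordinate of $w$ is nonincreasing. By the same assumption, $w^\top x_i-\epsilon\|w\|_1$ is a nondecreasing function of each coordinate of $w$. It therefore cannot rise to zero.

At initialization, $\|w\|_1$ has mean $d\sqrt{2/\pi}$ and is a $\sqrt d$-Lipschitz function of $w$. Gaussian concentration and $\|x_i\|_2^2\le d$ give
$$\Pr(\|w\|_1\le d/2)\le e^{-d/25},\qquad\Pr(w^\top x_i\ge\epsilon d/2)\le e^{-\epsilon^2d/8}.\tag{12}$$
A union bound completes the proof. ∎

### A.2 Proof of Lemma 2

The coordinates of $x_i$ and $\varsigma_i$ are bounded by one in absolute value, so Assumption 2 gives
$$\tilde x_i^\top\tilde x_k/d=G_{y_iy_k}+\tau_{y_i}^2\mathbb 1(i=k)\pm\eta.\tag{13}$$
In rescaled time, (3) reads $\dot w=(\Lambda/\sqrt d)\sum_k\dot p_k\chi_k\tilde x_k$. The chain rule of Appendix B.1 gives $\dot h_i=\sum_k\dot p_k\chi_k\tilde x_i^\top\tilde x_k/d$. Now substitute (13). ∎

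### A.3 Proof of Lemma 3

By Gaussian concentration, with probability at least $1-2/m$, all neurons have $\|w(0)\|_1=d\sqrt{2/\pi}\pm2\sqrt{d\log m}$. With (4), this gives the formula for $h_i(0)$.

We have $\Lambda^2\mathrm{Cov}(z_i,z_k)=x_i^\top x_k/d$. Averaging Assumption 2 over the classes gives, uniformly in the indices,
$$\Lambda^2\mathrm{Cov}(X)=G+o(1),\qquad\Lambda^2\mathrm{Cov}(X,g_i)=o(1),\qquad\Lambda^2\mathrm{Cov}(g_i,g_k)=\mathbb 1(i=k)+o(1).$$

(i) Let $J=\lceil2/\omega^2\rceil$, and let $S$ be a set of $J$ indices. The quantity $X^\top G^{-1}X+\sum_{i\in S}g_i^2$ is at most $(1+o(1))\Lambda^{-2}$ times a chi-square variable with $J+2$ degrees of freedom. It exceeds $1+\omega$ with probability at most $m^{-1-\omega+o(1)}$. There are at most $mn^J=m^{1+o(1)}$ choices of a neuron and a set, so with high probability it never does. Both remaining claims follow, since $J\omega^2>1+\omega$.

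(ii) On the unit ball around $\Lambda(X^*,g^*)$, the density of $\Lambda(X,g_i)$ is $m^{-v+o(1)}$. Condition on any value in this ball. Each other $g_k$ is then Gaussian with mean $o(1)$ and variance at most $(1+o(1))\Lambda^{-2}$. The conditional probability that one of them exceeds $\omega$ in absolute value is at most $nm^{-\omega^2+o(1)}=o(1)$.

So each neuron independently has the required sign and values with probability at least $m^{-v-o(1)}$. Apply a Chernoff bound, and a union bound over the $2n$ choices of $i$ and the sign. ∎

### A.4 Proof of Lemma 4

Let $v=\min\{s^2/8,1/4\}$. We first bound the positive terms of $\underline u_i$. By Lemma 1, they come only from neurons that are not dead initially. By Lemma 3(i), such a neuron has $z_k\ge s/2$ for some $k$. The latter event has probability at most $nm^{-s^2/4}\le nm^{-2v}$. By Markov's inequality, with high probability there are at most $m^{1-v}$ such neurons. By Lemmas 2 and 3(i), they all have $h_i\le C$ on $[0,T]$.

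For the negative terms, apply Lemma 3(ii) with $X^*=0$, $g^*=\sqrt{v/2}$ and $\omega=\min\{s/2,\tau_+g^*/4,\tau_-g^*/4\}$. For each $i$, this gives at least $m^{1-v/2-o(1)}$ neurons of sign $-y_i$.

Consider one of them. Its friends have $h_k(0)\le\omega-s+o(1)<0$, so it is dead and $F\equiv0$. Also $\psi(0)=s+o(1)$. Whenever $\psi<-2\omega$, (5) shows that all enemies other than $i$ have $h_j<0$, so $\dot\psi\ge-1/n$. Hence $\psi\ge-2\omega-T/n$ on $[0,T]$, and (5) gives $h_i\ge\tau_{y_i}g^*/3$.

Combining the two estimates,
$$\underline u_i\le\Lambda\sqrt{d/m}\,\big(Cm^{1-v}-m^{1-v/2-o(1)}\big)\le-m^{1/4}.\qquad∎$$

### A.5 Proof of Lemma 5

Let $\Delta=(s-\kappa_y)/2$, and fix $\omega$ sufficiently small in terms of $\Delta$ and the cluster parameters. The constants bounding $t_1$ and $t_2$ below do not depend on $T$. We take $T$ larger than both, so that (5) and (6) apply.

Given a neuron of sign $y$, define $D_\theta$ using the friend $i$ with the largest $g_i$. The friends' values $g_k$ sum to zero, so $g_i\ge0$. By (9) and Lemma 3(i),
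$$D_{\theta_0}(0)\le-\Delta,\qquad D_{\theta_1}(0)\le-\Delta.$$
Also $|\phi(0)|,|\psi(0)|\le s+2$ and $|\dot\phi|,|\dot\psi|\le1$.

*Step 1: there is $t_1\le C$ with $\phi(t_1)\le-3\omega$ and $D_{\theta_0}(t_1)\le-\Delta/2$.*

If $\phi(0)\le-3\omega$, take $t_1=0$. This covers the case $\theta_1=0$, where $\phi=D_{\theta_1}$.

Otherwise $\theta_1>0$, so $\beta\nu'>\alpha\nu$. As long as $\phi\ge-3\omega$ and $D_{\theta_1}\le-\Delta/2$, we have
$$\theta_1\psi\ge\phi-D_{\theta_1}\ge\Delta/2-3\omega,$$
and hence $\psi>2\omega$. By (6) and (7),
$$\dot D_{\theta_1}\le o(1),\qquad\dot\phi\le-(\beta\nu'-\alpha\nu)/2.$$
Therefore $\phi$ reaches $-3\omega$ at a time $t_1\le C$, with $D_{\theta_1}\le-\Delta+o(1)$ until then. By (8),
$$D_{\theta_0}(t_1)\le\frac{\theta_0}{\theta_1}\big(-\Delta+3\omega+o(1)\big)\le-\Delta/2.$$

*Step 2: the neuron dies.*

While $\phi<-2\omega$, (6) gives $\dot F=o(1)$, so $\dot\phi\le o(1)$ and $\dot D_{\theta_0}=o(1)$. Thus $\phi<-2\omega$ and $D_{\theta_0}\le-\Delta/2+o(1)$ throughout $[t_1,T]$. On this interval, $\dot\psi\le-\gamma\nu'/2$ whenever $\psi>2\omega$. So $\psi(t_2)\le2\omega$ at some $t_2\in[t_1,C]$. At that time, every friend $k$ satisfies
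$$h_k\le\phi+\tau g_i+o(1)=D_{\theta_0}+\theta_0\psi+o(1)\le-\Delta/2+2\theta_0\omega+o(1)<0.$$
The neuron is dead, and it remains dead by Lemma 1. ∎

### A.6 Proof of Lemma 6

Let $\theta=\theta_0$ if $s<\kappa(\theta_0)$, and let $\theta=\theta_1$ otherwise. Choose $v<1$ such that $\Delta=(1+\theta)(\kappa(\theta)\sqrt v-s)>0$. Set $T=\Delta/(\rho\nu)$, and fix $\omega$ sufficiently small in terms of $\Delta$ and $\theta_0$.

Apply Lemma 3(ii) at the maximizer in (9). For each $i$ of class $y$, we obtain a neuron of sign $y$ with $D_\theta(0)=\Delta+o(1)$, $g_i\ge-o(1)$, and $|g_j|\le\omega$ for all enemies $j$. By (5), on $[0,T]$,
$$h_i=D_{\theta_0}+\theta_0\psi+o(1),\qquad h_i-\theta_0h_j\ge D_{\theta_0}-\theta_0\omega-o(1),\qquad h_j\le C.$$
It suffices to find $t_0\le T$ with $D_{\theta_0}(t_0)\ge\Delta/4$ and $\psi(t_0)\ge-o(1)$, since then (10) holds with $\Gamma=\Delta/8$.

*Case $\theta=\theta_0$.* The maximizer has $X_{-y}=0$, so $\psi(0)=s+o(1)$. Take $t_0=0$.

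*Case $\theta=\theta_1$.* Here $s\ge\kappa(\theta_0)>0$. So (6) is available, and (9) gives $D_{\theta_0}(0)\le o(1)$. As long as $D_{\theta_0}\le\Delta/4$ and $D_{\theta_1}\ge\Delta/2$, identity (8) gives $\phi\ge\Delta/2$, and then
$$\theta_0\psi=\phi+\tau g_i-D_{\theta_0}\ge\Delta/4-o(1).$$
Both $\phi$ and $\psi$ therefore exceed $2\omega$. By (6) and (7),
$$\dot D_{\theta_1}\ge-o(1),\qquad\dot D_{\theta_0}\ge\rho\nu/2.$$
Hence $D_{\theta_0}$ reaches $\Delta/4$ at a time $t_0\le T$, before $D_{\theta_1}$ can fall to $\Delta/2$. At that time $\psi>0$. ∎

### A.7 Proof of Lemma 7

Measure $F$ and $E$ from time $t_0$, and fix $t\ge t_0$. On any interval where all enemies have $h_j<0$, we have $\dot E=0$, and Lemma 2 shows that $h_i$ is nondecreasing. If this is the case on all of $[t_0,t]$, we are done.

Otherwise, let $t'$ be the last time in $[t_0,t]$ at which some enemy $j$ has $h_j\ge0$. Then $h_i(t)\ge h_i(t')$. Integrating Lemma 2 for $h_j$ gives
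$$0\le Z+(\beta+\eta)F(t')-(\gamma-\eta)E(t'),$$
so $F(t')+E(t')\le C(1+F(t'))$. Now integrate Lemma 2 for $h_i-\theta_0h_j$. The main terms in $E$ cancel, and the terms in $p_i,p_j$ are nonnegative. Thus, for small $\eta$,
$$h_i(t')\ge h_i(t')-\theta_0h_j(t')\ge\Gamma+\rho F(t')-C\eta\,(1+F(t'))\ge\Gamma/2.\qquad∎$$

### A.8 Proof of Lemma 8

By Appendix B.1, $-d\overline L/dt=\sum_r\|dw_r/dt\|_2^2$. For one neuron, let $b$ and $b'$ be the sums of $q_iA_i$ over friends and enemies, respectively. By (3) and (13),
$$\frac md\Big\|\frac{dw}{dt}\Big\|_2^2\ge\alpha b^2-2\beta bb'+\gamma b'^2-\eta(b+b')^2\ge\Big(\frac{\lambda_{\min}(G)}2-\eta\Big)(b+b')^2.\qquad∎$$

## B Detailed Derivation for Other Results

### B.1 The Chain Rule along a Trajectory

An absolutely continuous function has derivative zero almost everywhere on its zero set. Apply this to each coordinate of $w$ and to its absolute value. For almost every $t$, we obtain $\frac d{dt}\|w\|_1=\varsigma^\top\frac{dw}{dt}$ for every subgradient $\varsigma$. The same argument applies to $h_i$ and $\sigma(h_i)$. Consequently,
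$$\frac{d\underline u_i}{dt}=\frac1{\sqrt m}\sum_rA_{ri}\chi_{ri}\tilde x_{ri}^\top\frac{dw_r}{dt}.$$
Multiplying by $-q_i$, summing over $i$ and using (3) gives $d\overline L/dt=-\sum_r\|dw_r/dt\|_2^2$.

### B.2 Proof of Proposition 1

For a unit vector $b\in\mathbb R^n$, we have $b^\top H^\infty b=\mathbb E\|V\|_2^2$, where $V=\sum_ib_iy_iA_i\tilde x_i$.

For the lower bound, we may assume that it is positive. Then (13) gives $\tilde x_i\ne0$, so $h_i\ne0$ almost surely. The map $(w,a)\mapsto(-w,-a)$ reverses the sign of $h_i$, so $\mathbb EA_i=1/2$. By (13) and positive definiteness of $G$,
$$\|V\|_2^2\ge d\big(\min_y\tau_y^2-n\eta\big)\sum_ib_i^2A_i.$$
Taking expectations proves the bound.

If $n>2d+2$, one class has at least $d+2$ examples. Choose $b$ supported on this class with $\sum_ib_ix_i=0$ and $\sum_ib_i=0$. When $|w^\top x_i|<\epsilon\|w\|_1$ for all $i$, both $A_i$ and $\tilde x_i-x_i$ are constant on the class, so $V=0$. By (12), the complementary event has probability at most $2ne^{-\epsilon^2d/8}+e^{-d/25}$. Finally, $\|V\|_2^2\le4nd$ always holds. ∎

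### B.3 Proof of Theorem 2

Let $b=1/20$ and $\ell=3\epsilon/2$. In the plane, give label $+1$ to the four rotations of $(b,\ell)$ by multiples of $90^\circ$, and label $-1$ to the four rotations of $(b,-\ell)$. Map a point $(\xi_1,\xi_2)$ to
$$\hat x=(0.1+\xi_1,\ 0.1+\xi_2,\ 1),$$
and repeat each coordinate $d/3$ times to obtain $x$. Assumption 1 holds for large $d$.

*The boxes contain no parallel points.* Suppose $x'=\lambda x''$, with $x'$ and $x''$ in different boxes. The last block gives $|\lambda-1|\le3\epsilon$. Coordinates in the first two blocks lie in $[0,0.2]$, so $x'$ and $x''$ differ there by at most $0.6\epsilon$. However, distinct centers differ by at least $3\epsilon$ in one of these blocks, so $x'$ and $x''$ differ there by at least $\epsilon$. This is a contradiction.

*No network certifies all examples.* The segment between the negative points $(b,-\ell)$ and $(\ell,b)$ contains $\big(b-\ell\frac{b-\ell}{b+\ell},\,0\big)$. This point is within $\ell<2\epsilon$ of $(b,\ell)$ in the maximum norm. By rotation and reflection symmetry, every box $B_i$ therefore meets the convex hull of the boxes with the opposite label.

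Write the network as $f=f_+-f_-$, where the convex function $f_y$ collects the neurons of sign $y$. By (2),
$$\underline u_i\le\min_{B_i}f_{y_i}-\max_{B_i}f_{-y_i}.$$
Suppose all margins are positive, and choose $i$ maximizing $M_i=\min_{B_i}f_{y_i}$. Each $j$ with the opposite label satisfies $\max_{B_j}f_{y_i}<M_j\le M_i$. By convexity, $f_{y_i}<M_i$ on the convex hull of these boxes. That hull meets $B_i$, which contradicts the definition of $M_i$.

*The least eigenvalue is of order $d$.* Let $v_i=\lim_{d\to\infty}\hat x_i/\sqrt3$. These limits are four pairwise non-parallel vectors, each appearing once with each label. The normalized block sums of $w$ form a vector $z\sim N(0,I_3)$, and $\epsilon\|w\|_1/\sqrt d\to\sqrt{2/\pi}$ in probability. By bounded convergence, $H^\infty/d$ tends to the $L^2$ Gram matrix of the functions
$$(a,z)\longmapsto y_iv_i\,\mathbb 1\big(z^\top v_i>ay_i\sqrt{2/\pi}\big).$$
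For $a=1$, these functions jump across eight distinct planes. If a linear combination vanishes almost everywhere, crossing one plane away from the others shows that the corresponding coefficient is zero. The limiting matrix is therefore positive definite. Hence $\lambda_0\ge cd$ for large $d$, and
$$\epsilon=d^{-1/2}\le c^{-2}\lambda_0^2/d^{2.5}.\qquad∎$$
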